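\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MeanSE}{MeanSE}
\DeclareMathOperator{\MaxSE}{MaxSE}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Error Asymptotics for Differentially Private Continual Counting with $\delta\le 1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the optimal error of $(\eps,\delta)$-differentially private continual counting on streams of length $n$, for fixed $\eps$ and any $0\le\delta\le 1/n$. Over all mechanisms, the optimal root mean squared error is $(\kappa_2+o(1))\log^{3/2}(n)/\eps$, and the optimal expected maximum error is $(\kappa_\infty+o(1))\log^2(n)/\eps$. The constants are given by variational formulas, which we do not evaluate, and depend on neither $\eps$ nor $\delta$. Purely private streaming mechanisms with logarithmic memory come arbitrarily close to them. We prove $\kappa_2<\sqrt2/\pi$, so in this range of $\delta$ every Gaussian factorization mechanism has a suboptimal leading constant for the root mean squared error.

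Our main tool applies to every linear workload with $N$ columns: any $(\eps,\delta)$-private additive noise lies within total variation distance $4N\delta/\gamma$ of an $(\eps+\gamma,0)$-private noise. For Gaussian noise we give an explicit log-concave replacement. It makes the group algebra factorization, or any other, purely private with noise multiplier $\sqrt{2\log N}/\eps$.
\end{abstract}

\maketitle

\section{Introduction}

Many systems publish statistics about sensitive data while the data is still arriving. Differential Privacy (DP) \cite{DMNS06} limits what the whole sequence of releases reveals about one individual. The basic task in this setting is \textbf{continual counting} \cite{DNPR10,CSS11}. A stream $x\in\{0,1\}^n$ arrives one bit at a time, and we must estimate its prefix sums $Mx$, where $M=M_n$ is the lower triangular all-ones matrix. We measure the accuracy of a mechanism $\cM$ in three standard ways:
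\begin{gather*}
\MeanSE(\cM)=\max_x\sqrt{\E\|\cM(x)-Mx\|_2^2/n},\qquad
\MaxSE(\cM)=\max_{x,t}\sqrt{\E(\cM(x)-Mx)_t^2},\\
\Err_\infty(\cM)=\max_x\E\|\cM(x)-Mx\|_\infty .
\end{gather*}

Most recent work uses the \textbf{Matrix Factorization Mechanism} \cite{LMHMR15}. It writes $M=LR$ and releases $Mx+\sigma Lz$, where $z$ is standard Gaussian and $\sigma$ is proportional to the largest column norm $\|R\|_{1\to2}$. Its MaxSE is proportional to $\|L\|_{2\to\infty}\|R\|_{1\to2}$, where $\|L\|_{2\to\infty}$ is the largest row norm. The square root factorization \cite{FHU23,HUU23} and the \textbf{Group Algebra Factorization} \cite{HU25} bring this product down to $\log(n)/\pi+O(1)$, and the optimal additive constant is now known \cite{HKUU26}. Henzinger, Kalinin and Upadhyay \cite{HKU25} showed that the group algebra factors are real and reduced their memory cost by binning \cite{AP25}.

These results optimize within the class of Gaussian mechanisms, which all need $\delta>0$. Since $\delta$ is usually required to be below $1/n$ \cite{DR14}, the noise multiplier is at least about $\sqrt{2\log n}/\eps$. At $\delta=1/n$, the best Gaussian factorizations therefore have
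\begin{equation}\label{eq:gauss}
\MaxSE=\Big(\frac{\sqrt2}{\pi}+o(1)\Big)\frac{\log^{3/2}n}{\eps},\qquad \frac{\sqrt2}{\pi}\approx0.450 .
\end{equation}
\textbf{Pure privacy} ($\delta=0$) has been treated separately, using Laplace noise and sparse factorizations. The $k$-ary tree of Andersson, Pagh, Steiner and Torkamani \cite{APST25} has $\MeanSE\approx0.61\log^{3/2}(n)/\eps$, and Arkhipov and Kalinin \cite{AK26} improve on tree mechanisms by a recursive factorization.

For arbitrary mechanisms, the optimal errors are known up to constant factors. Bairaktari, Dahl and Larsen \cite{BDL26} proved that $\Err_\infty$ has order $\log^2 n$ under pure DP. Harrison and Leeman \cite{HL26} proved this for all $\delta\le1/n$, together with the order $\log^{3/2}n$ for MeanSE and MaxSE. This leaves three questions. Do the optimal errors have leading constants? Does a small positive $\delta$ lower them? Is \eqref{eq:gauss} optimal?

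\subsection{Contribution}

We answer all three: the constants exist, a positive $\delta\le1/n$ does not change them, and \eqref{eq:gauss} is not optimal. The constants are defined in \eqref{eq:kappa}.

\begin{theorem}[Main Theorem]\label{thm:main}
There are constants $0<\kappa_2<\sqrt2/\pi$ and $0<\kappa_\infty\le2/\pi$ with the following property. Fix $\eps>0$, and let $0\le\delta=\delta_n\le n^{-1+o(1)}$. Then, as $n\to\infty$,
\begin{gather*}
\inf_{\cM}\MeanSE(\cM)=(\kappa_2+o(1))\frac{\log^{3/2}n}{\eps},\qquad
\inf_{\cM}\MaxSE(\cM)=(\kappa_2+o(1))\frac{\log^{3/2}n}{\eps},\\
\inf_{\cM}\Err_\infty(\cM)=(\kappa_\infty+o(1))\frac{\log^{2}n}{\eps}.
\end{gather*}
The infima are over all $(\eps,\delta)$-DP mechanisms on $\{0,1\}^n$, including offline, biased and data-dependent ones.

For each of the three errors and each $\zeta>0$, an online $(\eps,0)$-DP mechanism is within a factor $1+\zeta$ of the optimum for all large $n$. It stores $O_\zeta(\log n)$ real numbers and uses $O_\zeta(1)$ amortized operations per step, where drawing from a fixed finite-dimensional distribution counts as one operation.
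\end{theorem}

In this range of $\delta$, a purely private mechanism thus beats every Gaussian factorization mechanism by a constant factor in MeanSE and MaxSE (see Lemma~\ref{lem:gausslower}).

The independence of $\delta$ comes from a theorem about \textbf{all linear workloads}. Let $A\in\R^{d\times N}$ have columns $a_1,\dots,a_N$. A random vector $Y$, or its law, is \emph{$(\eps,\delta)$-private noise for $A$} if
\[
\Pr[Y\pm a_j\in S]\le e^\eps\Pr[Y\in S]+\delta\quad\text{for all $j$, both signs and all Borel sets $S$.}
\]
Equivalently, $x\mapsto Ax+Y$ is $(\eps,\delta)$-DP when neighboring inputs differ by $\pm e_j$.

\begin{theorem}[Removing $\delta$]\label{thm:pure}
Let $A\in\R^{d\times N}$, $\eps>0$ and $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] Every $(\eps,\delta)$-private noise for $A$ is within total variation distance $4N\delta/\gamma$ of an $(\eps+\gamma,0)$-private noise for $A$.
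\item[(b)] Let $\|\cdot\|$ be a norm with $\|a_j\|\le1$ for all $j$. Suppose that $Y$ is $(\eps,\delta)$-private noise for $A$, that $\Pr[\|Y\|\le T]\ge p>0$, and that $\delta<\gamma p/(16N)$. Then there is $(\eps+2\gamma,0)$-private noise $Y'$ for $A$ with
\[
\Pr\Big[\|Y'\|>T+\frac1\gamma\log\frac{8}{\gamma p}+k\Big]\le e^{-\gamma k/2}\qquad\text{for all integers }k\ge0 .
\]
\item[(c)] In (b), the noise $Y$ may be replaced by any $(\eps,\delta)$-DP mechanism $\cM$ such that $\Pr[\|\cM(x)-Ax\|\le T]\ge p$ for every histogram $x\in\mathbb Z_{\ge0}^N$, of any size.
\end{enumerate}
\end{theorem}

The dimension $d$ plays no role, and the threshold $1/N$ cannot be replaced by $N^{-c}$ for any $c<1$. Theorem~\ref{thm:pure} is an existence statement. For Gaussian noise we can write down an \textbf{explicit replacement}, with no loss in $\eps$.

\begin{theorem}[Pure factorization mechanism]\label{thm:explicit}
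Let $A=LR$ be a real factorization of a nonzero matrix $A\in\R^{d\times N}$ with $N\ge2$. Put
\[
\sigma=\frac{\sqrt{2\log N}}{\eps}\|R\|_{1\to2},\qquad \cP=\{z:\|R^Tz\|_\infty\le\eps\sigma\},
\]
and let $Z$ have density proportional to $\exp\big(-\frac12\|z\|_2^2+\frac12\dist(z,\cP)^2\big)$. Then $Z$ is log-concave, the mechanism $Ax+\sigma LZ$ is $(\eps,0)$-DP, and $Z$ is within total variation distance $(\pi\log N)^{-1/2}$ of a standard Gaussian vector $g$. Moreover, for every seminorm and $k\in\{1,2\}$,
\[
\E\|Z\|^k\le(1+o(1))\,\E\|g\|^k\qquad\text{as }N\to\infty,
\]
where the $o(1)$ term depends only on $N$.
\end{theorem}

So factorizations designed for Gaussian noise, including those for sliding windows, decaying sums and momentum, can be used under pure DP.

\begin{remark}[Relation to Earlier Work]
The bounds of \cite{BDL26,HL26} leave constant factors open. We use them only to see that our constants are positive. The constructions of \cite{APST25,AK26} give upper bounds on $\kappa_2$, and we make no numerical comparison with \cite{AK26}. Nikolov, Talwar and Zhang \cite{NTZ13} bound the ratio between the optimal pure and approximate mean squared errors by $\log N$ times a polylogarithmic factor in $d$. The conversion to pure DP of Lin, Wang, Ma and Wang \cite{LWMW25} applies beyond linear queries, but needs $\delta$ exponentially small in the output dimension.

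We borrow three ideas. Theorem~\ref{thm:pure} adapts Petridis's proof of Pl\"unnecke's sumset inequality \cite{Pet12} from sets to measures; see \cite{MRSZ22} for other weighted forms of sumsets. The reduction to additive noise is a version of the one in \cite{BDKT12}. Building a tree from a fixed block follows \cite{DMPST24}.
\end{remark}

\section{Preliminaries}

Logarithms are natural. A mechanism is $(\eps,\delta)$-DP if $\Pr[\cM(x)\in S]\le e^\eps\Pr[\cM(x')\in S]+\delta$ for all measurable $S$ and all inputs with $x-x'=\pm e_j$. We assume exact real arithmetic and exact sampling.

Let $\omega=e^{i\pi/n}$. The group algebra factorization $M_n=LR$ has $L\in\R^{n\times2n}$ and $R\in\R^{2n\times n}$, with entries
\begin{equation}\label{eq:ga}
L_{t,j}=R_{t,j}=\frac1{2n}\sum_{l=0}^{2n-1}\omega^{(j-t)l}\Big(\sum_{k=0}^{n-1}\omega^{kl}\Big)^{1/2},
\end{equation}
where indices start at $0$ and the square root is the principal one.

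\begin{fact}[\cite{HU25}; Lemmas 1 and 7 of \cite{HKU25}]\label{fact:ga}
The matrices in \eqref{eq:ga} are real, $LR=M_n$, and $\|L\|_{2\to\infty}^2=\|R\|_{1\to2}^2\le1+\log(n)/\pi$.
\end{fact}

\begin{fact}[\cite{MNT20,HUU23}]\label{fact:nuclear}
Every factorization $M_n=LR$ satisfies $\|L\|_F\|R\|_{1\to2}/\sqrt n\ge\log(n)/\pi$.
\end{fact}

\begin{fact}[Theorem 1 of \cite{HL26}]\label{fact:hl}
There is $c>0$ such that, for large $n$, every $(1,0)$-DP mechanism on $\{0,1\}^n$ has $\MeanSE\ge c\log^{3/2}n$ and $\Err_\infty\ge c\log^2n$.
\end{fact}

\begin{fact}[Functional Santal\'o inequality \cite{Ball86,AKM04}]\label{fact:santalo}
Let $f:\R^r\to\R\cup\{+\infty\}$ be even and convex with $0<\int e^{-f}<\infty$, and let $f^*(y)=\sup_z(\langle y,z\rangle-f(z))$. Then $\int e^{-f}\int e^{-f^*}\le(2\pi)^r$.
\end{fact}

\begin{fact}[Borell's lemma \cite{Bor74}]\label{fact:borell}
There is an absolute constant $C$ such that $(\E\|Z\|^4)^{1/4}\le C\,\E\|Z\|<\infty$ for every log-concave random vector $Z$ and every seminorm.
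\end{fact}

Our optimal mechanisms are built from the following finite-dimensional objects.

\begin{definition}[Block]
Let $s_1,\dots,s_m$ be the columns of $M_m$. A \emph{block} of dimension $m$ is a random vector $Y\in\R^m$ with an even density $q$ such that $q(y+ts_j)\le e^{|t|}q(y)$ for all $y\in\R^m$, $t\in\R$ and $j\in[m]$.
\end{definition}

For a block $Y$ of dimension $m$ and $\theta>0$, let
\[
c_2(Y)=\frac{\big(\E\|Y\|_2^2/(m+1)\big)^{1/2}}{\log^{3/2}(m+1)},\qquad
c_\infty(Y,\theta)=\frac{\log\big((m+1)\,\E e^{\theta\|Y\|_\infty}\big)}{\theta\log^2(m+1)} .
\]
Taking infima over blocks of all dimensions, we define
\begin{equation}\label{eq:kappa}
\kappa_2=\inf_Y c_2(Y),\qquad\kappa_\infty=\inf_{Y,\theta}c_\infty(Y,\theta).
\end{equation}
Both are finite, because a standard Laplace variable is a block of dimension $1$.

\section{Results}

Proofs not given in this section are in the Appendix.

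\subsection{From Approximate to Pure Privacy}

Fix a workload $A$ with columns $a_1,\dots,a_N$. All measures below are finite nonnegative Borel measures on $\R^d$. We write $|\mu|$ for the total mass of $\mu$ and $\tau_b\mu$ for its translate by $b$. The measures $\mu\vee\nu$ and $\mu\wedge\nu$ are the pointwise maximum and minimum of densities with respect to $\mu+\nu$, so that $|\mu\vee\nu|+|\mu\wedge\nu|=|\mu|+|\nu|$. Define
\[
W_\eps\mu=\mu\vee\bigvee_{b\in\{\pm a_1,\dots,\pm a_N\}}e^{-\eps}\tau_b\mu .
\]
A probability measure $P$ is $(\eps,0)$-private exactly when $W_\eps P=P$. If $P$ is $(\eps,\delta)$-private, then the positive part of each $e^{-\eps}\tau_bP-P$ has mass at most $\delta$, and so
\begin{equation}\label{eq:defect}
|W_\eps P|\le1+2N\delta .
\end{equation}

Applying $W_\eps$ adds the mass that is missing for pure privacy. The new mass creates new violations, however, and each further round could add about $N$ times as much as the one before. The key lemma shows that this growth can be prevented by first discarding a small part of $P$.

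\begin{lemma}[Controlled growth]\label{lem:growth}
Let $0<\gamma\le1$, and let $P$ be a probability measure with $|W_\eps P|\le1+\eta$, where $\eta<\gamma/2$. Then there is an $(\eps+\gamma,0)$-private probability measure $P'$ with $d_{\mathrm{TV}}(P,P')\le2\eta/\gamma$.

Suppose in addition that $\eta\le\gamma/4$, that $\|a_j\|\le1$ for all $j$, and that $P$ is concentrated on $\{\|y\|\le T\}$. Then $P'(\|y\|>T+k)\le e^{-\gamma k/2}$ for all integers $k\ge0$.
\end{lemma}

\begin{proof}
Write $W=W_\eps$ and $K=1+\gamma/2$, and define
\[
F(\mu)=|W\mu|-K|\mu| .
\]
The map $f\mapsto F(fP)$ is convex and continuous on the closed, bounded, convex set $\{0\le f\le1\}\subset L^2(P)$, so it attains its minimum. Let $\nu$ minimize $F$ among all measures $0\le\nu\le P$, and let $\Delta=|W\nu|-|\nu|\ge0$. The inequality $F(\nu)\le F(P)\le\eta-\gamma/2$ gives
\begin{equation}\label{eq:budget}
\frac{2\Delta}{\gamma}+(1-|\nu|)\le\frac{2\eta}{\gamma}<1 .
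\end{equation}
In particular $\nu\ne0$.

Call $\nu'=c\,\tau_b\nu$, with $c>0$ and $b\in\R^d$, a \emph{copy} of $\nu$. Translations commute, so $F(c\,\tau_b\mu)=cF(\mu)$ for every $\mu$. Hence each copy $\nu'$ minimizes $F$ among the measures below $\nu'$. Also, $W(\mu\vee\nu')=W\mu\vee W\nu'$ and $W(\mu\wedge\nu')\le W\mu\wedge W\nu'$. Therefore, for every measure $\mu$ and every copy $\nu'$,
\begin{equation}\label{eq:submod}
F(\mu\vee\nu')\le F(\mu)+F(\nu')-F(\mu\wedge\nu')\le F(\mu).
\end{equation}

Let $\nu_k=W^k\nu$. The measure $\nu_{k+1}$ dominates $\nu_k$ and is the maximum of finitely many copies of $\nu$. Joining these copies to $\nu_k$ one at a time, \eqref{eq:submod} yields $F(\nu_{k+1})\le F(\nu_k)$. This says that $|\nu_{k+2}|-|\nu_{k+1}|\le K(|\nu_{k+1}|-|\nu_k|)$, and so
\[
|\nu_{k}|-|\nu_{k-1}|\le K^{k-1}\Delta\qquad\text{for all }k\ge1 .
\]

Now define
\[
Q=(1-e^{-\gamma})\sum_{k\ge0}e^{-\gamma k}\nu_k=\nu+\sum_{k\ge1}e^{-\gamma k}(\nu_k-\nu_{k-1}).
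\]
In the last sum, the terms with index greater than $k$ have total mass at most
\begin{equation}\label{eq:tail}
\sum_{l>k}e^{-\gamma l}K^{l-1}\Delta=\frac{(e^{-\gamma}K)^k\Delta}{e^\gamma-K}\le e^{-\gamma k/2}\,\frac{2\Delta}{\gamma}.
\end{equation}
So $Q$ is finite, and we set $P'=Q/|Q|$. For $b=\pm a_j$ we have $\tau_b\nu_k\le e^\eps\nu_{k+1}$, and hence $\tau_bQ\le e^{\eps+\gamma}Q$. Thus $P'$ is $(\eps+\gamma,0)$-private.

Both $P$ and $P'$ dominate $\nu/\max\{1,|Q|\}$. By \eqref{eq:budget} and \eqref{eq:tail} with $k=0$,
\[
d_{\mathrm{TV}}(P,P')\le\max\{1-|\nu|,\ |Q|-|\nu|\}\le2\eta/\gamma .
\]
Under the additional assumptions, $\nu_k$ is concentrated on $\{\|y\|\le T+k\}$, and \eqref{eq:budget} gives $2\Delta/\gamma\le1/2\le|\nu|\le|Q|$. The tail bound now follows from \eqref{eq:tail}.
\end{proof}

To handle arbitrary mechanisms, we run them on a random input and keep only the error.

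\begin{lemma}[Reduction to additive noise]\label{lem:additive}
Let $\cM$ be $(\eps,\delta)$-DP on $\{0,\dots,b\}^N$. Let $X$ have independent coordinates with a common law $w$ on $\{0,\dots,b\}$. Suppose that $e^{-\gamma}\le w(k+1)/w(k)\le e^\gamma$ for all $k<b$, where $\gamma\ge0$, and that $w(0),w(b)\le\beta$. Then $\cM(X)-AX$ is $(\eps+\gamma,\delta+\beta)$-private noise for $A$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
(a) If $4N\delta<\gamma$, apply Lemma~\ref{lem:growth} with $\eta=2N\delta$, using \eqref{eq:defect}. Otherwise any purely private noise will do, such as $A$ applied to independent Laplace variables of scale $1/\eps$.

(b) Let $P$ be the law of $Y$, and put $\chi(y)=\exp(-\gamma\max\{\|y\|-T,0\})$. Since $\chi(y\pm a_j)\le e^\gamma\chi(y)$, we have $W_{\eps+\gamma}(\chi P)\le\chi\,W_\eps P$. With $\chi\le1$ and \eqref{eq:defect}, this gives
\[
|W_{\eps+\gamma}(\chi P)|\le|\chi P|+2N\delta\le|\chi P|+\gamma p/8 .
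\]
Let $\mu$ be the restriction of $\chi P$ to the ball of radius $T+\gamma^{-1}\log(8/(\gamma p))$. Then $|\mu|\ge p$ and $|\chi P|-|\mu|\le\gamma p/8$. Since $W_{\eps+\gamma}$ is monotone, $|W_{\eps+\gamma}\mu|\le(1+\gamma/4)|\mu|$. Apply Lemma~\ref{lem:growth} to $\mu/|\mu|$, with $\eps+\gamma$ in place of $\eps$.

(c) Lemma~\ref{lem:additive} with uniform $w$ gives $(\eps,\delta+1/(b+1))$-private noise $Y$ with $\Pr[\|Y\|\le T]\ge p$. For large $b$, part (b) applies.
\end{proof}

\begin{remark}[The threshold $1/N$]
Take $A=I_N$ and the $\ell_\infty$ norm. For $\delta=N^{-c}$, truncated Laplace noise has error at most $(c+o(1))\log(N)/\eps$. Now let $Y$ be $(\eps,0)$-private with $\Pr[\|Y\|_\infty\le T]\ge1/2$. Moving coordinate $j$ away from zero by $\lfloor T\rfloor+1$ maps the cube $[-T,T]^N$ injectively into the set where only coordinate $j$ exceeds $T$ in absolute value. These $N$ sets are disjoint, so $Ne^{-\eps(T+1)}/2\le1$ and $T\ge(1-o(1))\log(N)/\eps$. Hence Theorem~\ref{thm:pure}(b) fails at $\delta=N^{-c}$ for every $c<1$.
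\end{remark}

\subsection{Group Algebra Factorization with Non-Gaussian Noise}

Theorem~\ref{thm:explicit} is a short consequence of the functional Santal\'o inequality; its proof is in Appendix~\ref{app:explicit}. Apply it to \eqref{eq:ga}, and recall that $\E\|Lg\|_\infty\le\sqrt{2\log(2n)}\,\|L\|_{2\to\infty}$. By Fact~\ref{fact:ga}, we obtain an explicit $(\eps,0)$-DP counter with
\begin{equation}\label{eq:purega}
\MaxSE\le\Big(\frac{\sqrt2}\pi+o(1)\Big)\frac{\log^{3/2}n}{\eps},\qquad
\Err_\infty\le\Big(\frac2\pi+o(1)\Big)\frac{\log^2n}{\eps}.
\end{equation}
The first bound already matches the best that Gaussian noise can do when $\delta\le1/n$.

\begin{lemma}[Gaussian lower bound]\label{lem:gausslower}
Fix $\eps>0$ and let $\delta\le n^{-1+o(1)}$. If $M=LR$ and the Gaussian mechanism $Mx+\sigma Lz$ is $(\eps,\delta)$-DP, then its MeanSE is at least $(\sqrt2/\pi-o(1))\log^{3/2}(n)/\eps$.
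\end{lemma}

To go below this constant, we rotate the inner space of the group algebra factorization so that every column of $R$ has a large entry at each dyadic scale.

\begin{lemma}[Localized columns]\label{lem:rotation}
Let $R$ be as in \eqref{eq:ga}, with $n\ge4$. There are an orthogonal matrix $U$ and an index set $J$ such that every column $r$ of $UR$ has the following properties:
\begin{enumerate}
\item[(i)] $|r_t|\le1/\sqrt2$ for $t\in J$, and $\sum_{t\notin J}r_t^2\le3$;
\item[(ii)] $|r_t|\ge1/8$ for at least $\log_2n-2$ indices $t\in J$.
\end{enumerate}
\end{lemma}

The rotation has no effect on Gaussian noise. In the new coordinates, however, a small change in the shape of the noise keeps its variance and thins the tail of the privacy loss.

\begin{lemma}[Strict improvement]\label{lem:strict}
There is an absolute constant $c_0>0$ such that, for fixed $\eps>0$ and large $n$, some $(\eps,1/n)$-DP mechanism has $\MaxSE\le(\sqrt2/\pi-c_0)\log^{3/2}(n)/\eps$.
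\end{lemma}

\subsection{Sharp Constants via Blocks}

We first show that a single block gives a counter for every stream length and every $\eps$. We then extract a block from an arbitrary mechanism.

\begin{lemma}[Tree mechanism from a block]\label{lem:tree}
Fix a block $Y$ of dimension $m$, and fix $\theta,\eps>0$. There is an online $(\eps,0)$-DP mechanism such that, as $n\to\infty$,
\[
\MaxSE\le(c_2(Y)+o(1))\frac{\log^{3/2}n}\eps,\qquad\Err_\infty\le(c_\infty(Y,\theta)+o(1))\frac{\log^2n}\eps .
\]
It stores $O(m\log n)$ numbers, and uses $O_m(1)$ amortized arithmetic operations and samples of $Y$ per step.
\end{lemma}

\begin{proof}
Let $H=\lceil\log n/\log(m+1)\rceil+1$. Take the complete $(m+1)$-ary tree of depth $H$, with children and leaves numbered from $0$. Choose an offset $u$ uniformly from $\{0,\dots,(m+1)^{H-1}-1\}$. Place $x_j$ at leaf $u+j-1$ and zeros at all other leaves.

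For an internal node $v$ and $0\le k\le m$, let $S^v_k$ be the sum of the inputs below the children $0,\dots,k-1$ of $v$. Draw an independent copy $Y^v$ of $Y$, and set $Y^v_0=0$. Suppose the path to leaf $u+t$ passes through the internal nodes $v_1,\dots,v_H$ and takes the children $k_1,\dots,k_H$. At time $t$ we release
\[
\sum_{l=1}^H\Big(S^{v_l}_{k_l}+\frac H\eps Y^{v_l}_{k_l}\Big)=(Mx)_t+\frac H\eps\sum_{l=1}^HY^{v_l}_{k_l}.
\]

Changing one input affects the vector $(S^v_1,\dots,S^v_m)$ at no more than $H$ nodes, each time by $\pm$ a column of $M_m$. By the definition of a block, each such node contributes at most $\eps/H$ to the privacy loss. The output is a function of the noisy vectors and $u$, so it is $(\eps,0)$-DP.

Given $u$, the $H$ noise terms are independent and symmetric. Each of $k_2,\dots,k_H$ is uniform on $\{0,\dots,m\}$. Therefore
\[
\MaxSE^2\le\frac{H^2}{\eps^2}\Big(\frac{H-1}{m+1}+1\Big)\E\|Y\|_2^2 .
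\]
For the maximum error, Jensen's inequality and a sum over the $(m+1)^H$ leaves give
\[
\Err_\infty\le\frac{H}{\eps\theta}\log\Big((m+1)^H\big(\E e^{\theta\|Y\|_\infty}\big)^H\Big).
\]
These are the claimed bounds. The mechanism needs only the running count, the blocks on the current path, and the partial sums of the noise along that path. Moving to the next leaf changes an amortized constant number of them.
\end{proof}

Pure privacy restricts a density only under shifts by whole columns, whereas a block must be controlled under all fractional shifts. A little group algebra noise bridges this gap. This step is why the constants do not depend on $\eps$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $Y$ be $(\eps,0)$-private noise for $M_m$, and let $\gamma>0$. There is a centered Gaussian vector $G$, independent of $Y$, whose coordinates have variance at most $(1+\log(m)/\pi)^2/(2\gamma)$, such that $(\eps+\gamma)(Y+G)$ multiplied by an independent uniform sign is a block.
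\end{lemma}

\begin{lemma}[Lower bound for all mechanisms]\label{lem:lower}
Fix $\eps>0$ and let $0\le\delta\le n^{-1+o(1)}$. Every $(\eps,\delta)$-DP mechanism $\cM$ on $\{0,1\}^n$ satisfies
\[
\MeanSE(\cM)\ge(\kappa_2-o(1))\frac{\log^{3/2}n}\eps,\qquad\Err_\infty(\cM)\ge(\kappa_\infty-o(1))\frac{\log^2n}\eps,
\]
where the $o(1)$ terms do not depend on $\cM$.
\end{lemma}

\begin{proof}
Set
\[
\gamma=(\log n)^{-1/4},\qquad b=2\lceil(1+n\delta)\log^2n\rceil,\qquad m=\lfloor n/(b+b^2)\rfloor .
\]
Since $b=n^{o(1)}$ and $b\to\infty$, we have $\log(m+1)=(1+o(1))\log n$ and $mb^2=(1+o(1))n$. We treat both errors together. Either $\mathcal E=\MeanSE(\cM)$ and $\|\cdot\|=\|\cdot\|_2/\sqrt m$, or $\mathcal E=\Err_\infty(\cM)$ and $\|\cdot\|=\|\cdot\|_\infty$. In both cases the columns of $M_m$ have norm at most $1$. We may assume $\mathcal E<\infty$.

\textbf{Step 1: additive noise.}
Given $X\in\{0,\dots,b\}^m$, form a stream from $m$ segments of length $b+b^2$, padded with zeros to length $n$. Segment $j$ consists of $X_j$ ones followed by zeros. Run $\cM$, choose $I$ uniformly from $\{b+1,\dots,b+b^2\}$, and keep the output at position $I$ of each segment. This is an $(\eps,\delta)$-DP estimate of $M_mX$.

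Let the $X_j$ be independent with law $w(k)\propto e^{-\gamma|k-b/2|}$, so that $w(0)=w(b)\le e^{-\gamma b/2}\le1/n$. By Lemma~\ref{lem:additive}, the error $Y$ of the estimate is $(\eps+\gamma,\delta+1/n)$-private noise for $M_m$. Averaging over $I$ gives $\E\|Y\|_2^2\le n\MeanSE(\cM)^2/b^2$, and also $\E\|Y\|_\infty\le\Err_\infty(\cM)$. In both cases, $\E\|Y\|\le(1+o(1))\mathcal E$.

\textbf{Step 2: removing $\delta$.}
By Markov's inequality, $\|Y\|\le(1+\gamma)\E\|Y\|$ with probability at least $p=\gamma/2$. For large $n$,
\[
m(\delta+1/n)\le(1+n\delta)/b^2\le(\log n)^{-4}<\gamma p/16 .
\]
Theorem~\ref{thm:pure}(b) gives $(\eps+3\gamma,0)$-private noise $Y'$ for $M_m$ and a number $T\le(1+o(1))\mathcal E+o(\log n)$ such that
\begin{equation}\label{eq:ytail}
\Pr[\|Y'\|>T+k]\le e^{-\gamma k/2}\qquad\text{for all integers }k\ge0 .
\end{equation}

\textbf{Step 3: forming a block.}
By Lemma~\ref{lem:smooth}, $Z=\pm(\eps+4\gamma)(Y'+G)$ is a block, where the coordinates of $G$ have variance at most $v=O(\log^{9/4}n)$.

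For the normalized $\ell_2$ norm, \eqref{eq:ytail} gives $(\E\|Y'\|^2)^{1/2}\le T+O(1/\gamma)$. Since $\kappa_2\le c_2(Z)$,
\[
\kappa_2\log^{3/2}(m+1)\le(\eps+4\gamma)\big(T+O(1/\gamma)+\sqrt v\big)\le(1+o(1))\,\eps\mathcal E+O(\log^{9/8}n).
\]

For the $\ell_\infty$ norm, take $\theta=(\log n)^{-3/4}$, which is at most $\gamma/4$ for large $n$. Then \eqref{eq:ytail} gives $\E e^{\theta\|Y'\|}\le O(1/\gamma)e^{\theta T}$, and $\E e^{\theta\|G\|}\le2me^{\theta^2v/2}$. Since $\kappa_\infty\le c_\infty(Z,\theta/(\eps+4\gamma))$,
\[
\kappa_\infty\log^2(m+1)\le(\eps+4\gamma)\Big(T+\frac{O(\log n)}{\theta}+\frac{\theta v}2\Big)\le(1+o(1))\,\eps\mathcal E+O(\log^{7/4}n).
\]
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:tree} and Fact~\ref{fact:hl} show that $\kappa_2$ and $\kappa_\infty$ are positive. For $\zeta>0$, choose a block within a factor $1+\zeta/2$ of the relevant infimum in \eqref{eq:kappa}. Lemma~\ref{lem:tree} then gives the upper bounds and the resource bounds. Lemma~\ref{lem:lower} and $\MeanSE\le\MaxSE$ give the matching lower bounds. Finally, applying Lemma~\ref{lem:lower} to the mechanisms of Lemma~\ref{lem:strict} and \eqref{eq:purega} shows that $\kappa_2<\sqrt2/\pi$ and $\kappa_\infty\le2/\pi$.
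\end{proof}

\section{Conclusion and Open Questions}

For fixed $\eps$ and $\delta\le1/n$, continual counting has the same leading-order error under approximate and pure privacy. Logarithmic memory suffices to approach this error, and Gaussian factorization mechanisms do not attain it for MeanSE or MaxSE.

The values of $\kappa_2$ and $\kappa_\infty$ remain unknown, and our proof does not identify a near-optimal block. Any block found numerically gives an upper bound through Lemma~\ref{lem:tree}. For $\delta=n^{-c}$ with $c<1$, we do not know whether leading constants exist, or for which $c$ they fall below the pure ones. It would also be useful to sample the noise of Theorem~\ref{thm:explicit} exactly in near-linear time, perhaps by using the circulant structure of the group algebra factors.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:additive}}
\begin{proof}
Write $w(x)=\prod_jw(x_j)$ and $Y=\cM(X)-AX$. Separating the event $X_j=0$ and then using the privacy of $\cM$, we get
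\begin{align*}
\Pr[Y+a_j\in S]&\le\beta+\sum_{x:\,x_j\ge1}w(x)\Pr[\cM(x)-A(x-e_j)\in S]\\
&\le\beta+\delta+e^{\eps+\gamma}\sum_{x:\,x_j\ge1}w(x-e_j)\Pr[\cM(x-e_j)-A(x-e_j)\in S]\\
&\le\beta+\delta+e^{\eps+\gamma}\Pr[Y\in S].
\end{align*}
For $Y-a_j$, separate the event $X_j=b$ and use $x+e_j$ instead.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
\begin{proof}
Let $r$ be the inner dimension of the factorization. Define $f(z)=\|z\|_2^2/2$ on $\cP$ and $f(z)=+\infty$ elsewhere. This function is even and convex, and
\[
f^*(y)=\max_{z\in\cP}\Big(\langle y,z\rangle-\frac12\|z\|_2^2\Big)=\frac12\|y\|_2^2-\frac12\dist(y,\cP)^2 .
\]
So the density of $Z$ is proportional to $e^{-f^*}$, which is log-concave.

\textbf{Normalization.} We have $\int e^{-f}=(2\pi)^{r/2}\Pr[g\in\cP]$. Fact~\ref{fact:santalo} gives
\[
\int e^{-f^*}\le\frac{(2\pi)^{r/2}}{\Pr[g\in\cP]} .
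\]
In particular, $Z$ is well defined. Since $f^*(y)\le\|y\|_2^2/2$, the density of $Z$ is at least $\Pr[g\in\cP]$ times the density of $g$ at every point. A union bound over the columns of $R$ now shows that
\[
d_{\mathrm{TV}}(Z,g)\le\Pr[g\notin\cP]\le2N\Pr\big[g_1>\sqrt{2\log N}\,\big]\le\frac1{\sqrt{\pi\log N}} .
\]

\textbf{Privacy.} Every $z\in\cP$ satisfies $|\langle z,Re_j/\sigma\rangle|\le\eps$. Hence $|f^*(y\pm Re_j/\sigma)-f^*(y)|\le\eps$ for all $y$. It follows that $Rx+\sigma Z$ is $(\eps,0)$-DP, and so is its image under $L$.

\textbf{Moments.} Couple $Z$ and $g$ so that they differ with probability at most $(\pi\log N)^{-1/2}$. For $k\in\{1,2\}$, the Cauchy--Schwarz inequality and Fact~\ref{fact:borell} give
\[
\E\|Z\|^k\le\E\|g\|^k+(\pi\log N)^{-1/4}\big(\E\|Z\|^{2k}\big)^{1/2}\le\E\|g\|^k+C^k(\pi\log N)^{-1/4}\,\E\|Z\|^k .
\]
For large $N$, rearranging proves the claim.
\end{proof}

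\subsection{Proof of Lemma~\ref{lem:gausslower}}
\begin{proof}
Replacing $R$ by $L^+M$ does not change the mechanism. After this replacement, $\mu=\|R\|_{1\to2}/\sigma$ is the largest Mahalanobis distance between the output means of two neighboring inputs. For such a pair, the privacy loss has law $\mathcal N(\mu^2/2,\mu^2)$ under the first input.

Fix $t>0$, and let $S$ be the event that the loss exceeds $\eps+t$. Privacy gives $\Pr[S]\le e^{-t}\Pr[S]+\delta$. Hence
\[
\Pr\Big[\mathcal N(0,1)>\frac{\eps+t}\mu\Big]\le\Pr[S]\le\frac{\delta}{1-e^{-t}}\le n^{-1+o(1)} .
\]
Since $t$ is arbitrary, $1/\mu\ge(1-o(1))\sqrt{2\log n}/\eps$. By Fact~\ref{fact:nuclear}, the MeanSE is $\sigma\|L\|_F/\sqrt n\ge\log(n)/(\pi\mu)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rotation}}
\begin{proof}
For $y\in\R^{2n}$, let $\hat y_l=(2n)^{-1/2}\sum_{t=0}^{2n-1}y_t\omega^{tl}$. For each power of two $s$ with $4s\le n$ and each $0\le p<s$, define
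\[
d_{s,p}(y)=\frac1{\sqrt s}\sum_{k=s}^{2s-1}e^{-2\pi ikp/s}\,\hat y_{2k+1}.
\]
For different $s$, these sums use disjoint sets of frequencies in $(0,n)$. For fixed $s$, they form a unitary transform. Hence the real functionals $\sqrt2\operatorname{Re}d_{s,p}$ and $\sqrt2\operatorname{Im}d_{s,p}$ are orthonormal. Take them as the rows of $U$ indexed by $J$, and complete $U$ to an orthogonal matrix.

Now let $y$ be column $j$ of $R$. The inner sum in \eqref{eq:ga} equals $n$ for $l=0$, vanishes for the other even $l$, and equals $2/(1-\omega^l)$ for odd $l$. Thus $\hat y_0=1/\sqrt2$, the other even coefficients vanish, and
\[
\hat y_l=\frac{e^{i\pi/4}\,e^{i\pi l(j-1/4)/n}}{\sqrt{2n\sin(\pi l/(2n))}}\qquad\text{for odd }l\in(0,2n).
\]
For odd $l\le n$, this gives $1/(\pi l)\le|\hat y_l|^2\le1/(2l)$.

(i) The coordinates of $Uy$ belonging to one value of $s$ have total squared norm $2\sum_{k=s}^{2s-1}|\hat y_{2k+1}|^2\le1/2$. The nonzero coefficients not covered by any $s$, directly or by conjugation, have $l=0$, or $l\in\{1,2n-1\}$, or $n/2<l<3n/2$. Each of these three groups contributes at most $1$ to the squared norm.

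(ii) Fix $s$. Choose $p$ so that $(j-1/4)/n-p/s$ is congruent modulo $1$ to a number $\alpha$ with $|\alpha|\le1/(2s)$. Let $k_0=(3s-1)/2$. Up to a common rotation, term $k$ of $d_{s,p}(y)$ has argument $2\pi\alpha(k-k_0)\in[-\pi/2,\pi/2]$. Its cosine is at least $1-2|k-k_0|/s\ge0$, and these lower bounds have average at least $1/2$. Since $|\hat y_{2k+1}|\ge(4\pi s)^{-1/2}$,
\[
|d_{s,p}(y)|\ge\frac1{\sqrt s}\cdot\frac s2\cdot\frac1{\sqrt{4\pi s}}>\frac18 .
\]
One of the two corresponding real coordinates therefore has absolute value at least $1/8$. There are at least $\log_2n-2$ values of $s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:strict}}
\begin{proof}
\textbf{The noise.} Let $\varphi$ be the standard normal density, and let
\[
h(x)=\frac32-2e^{1/2}\cos x+\frac{e^2}2\cos2x,\qquad \Gamma(s)=\int h(x+s)\varphi(x)\,dx=(1-\cos s)^2 .
\]
Since $\Gamma(0)=\Gamma''(0)=0$, the function $q=(1+\alpha h)\varphi$ is an even probability density of variance $1$ for all small $|\alpha|$. Put $u=-\log q$. Then $u'(x)=x-\alpha h'(x)/(1+\alpha h(x))$, and $u''$ is bounded.

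Let $\Lambda(s)=\log\int e^{su'(x)}q(x)\,dx$. This function is smooth in $(s,\alpha)$, even in $s$, and zero at $s=0$. At $\alpha=0$ it equals $s^2/2$, and its derivative in $\alpha$ there is
\[
e^{-s^2/2}\int\big(h(x)-sh'(x)\big)e^{sx}\varphi(x)\,dx=\Gamma(s)-s\Gamma'(s)=:-D(s).
\]
By Taylor's theorem, there is an absolute constant $C_1$ such that, for all small $\alpha>0$,
\begin{equation}\label{eq:mgf}
\Lambda(s)\le\frac{s^2}2-\alpha D(s)+C_1\alpha^2s^2\quad\text{and}\quad\Lambda(s)\le C_1s^2\qquad\text{for }|s|\le5 .
\end{equation}
Here $D(s)=(1-\cos s)(2s\sin s-1+\cos s)$. It is positive for $0<|s|\le2$, because $1-\cos s\le s^2/2$ and $s\sin s\ge0.45s^2$ in that range.

\textbf{The mechanism.} Take $L,R$ from \eqref{eq:ga} and $U$ from Lemma~\ref{lem:rotation}. Let $\xi\in\R^{2n}$ have independent coordinates with density $q$. We release
\[
LU^T(URx+\sigma\xi)=Mx+\sigma LU^T\xi .
\]
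By Fact~\ref{fact:ga}, its MaxSE is at most $\sigma(1+\log(n)/\pi)^{1/2}$.

\textbf{Privacy.} Let $r$ be a column of $UR$ or its negative, and let $\lambda=\sqrt{2\pi}$. By Lemma~\ref{lem:rotation}(i), $|\lambda r_t|\le\sqrt\pi<2$ for $t\in J$, and $|\lambda r_t|<5$ for the other $t$. Let $D_0>0$ be the minimum of $D$ on $[\lambda/8,\sqrt\pi]$. Then \eqref{eq:mgf}, Lemma~\ref{lem:rotation} and $\|r\|_2^2\le1+\log(n)/\pi$ give
\[
\sum_t\Lambda(\lambda r_t)\le(1+2C_1\alpha^2)\log n-\alpha D_0\log_2n+O(1).
\]
Fix $\alpha>0$ so small that the right side is at most $(1-c)\log n$ for some absolute $c\in(0,1)$ and all large $n$. Chernoff's bound yields
\[
\Pr\Big[\sum_tr_tu'(\xi_t)>\frac{(2-c)\log n}\lambda\Big]\le\frac1n .
\]
Choose $\sigma=(2-c/2)\log(n)/(\lambda\eps)$. The privacy loss of $URx+\sigma\xi$ for the shift $r$ is
\[
\sum_t\big(u(\xi_t+r_t/\sigma)-u(\xi_t)\big)\le\frac1\sigma\sum_tr_tu'(\xi_t)+O\Big(\frac{\|r\|_2^2}{\sigma^2}\Big).
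\]
The last term is $O(1/\log n)$. So for large $n$ the loss exceeds $\eps$ with probability at most $1/n$, and the mechanism is $(\eps,1/n)$-DP. Its MaxSE is at most $(1-c/4+o(1))(\sqrt2/\pi)\log^{3/2}(n)/\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}
\begin{proof}
Let $M_m=LR$ be the group algebra factorization. Put $G=\sigma Lz$, where $z$ is standard Gaussian and $\sigma=\|R\|_{1\to2}/\sqrt{2\gamma}$. Fact~\ref{fact:ga} gives the variance bound. The covariance $\Sigma=\sigma^2LL^T$ is invertible because $M_m$ is. Every column $s=LRe_j$ of $M_m$ satisfies $s^T\Sigma^{-1}s\le\|Re_j\|_2^2/\sigma^2\le2\gamma$.

Let $\varphi_\Sigma$ be the density of $G$. Then $Y+G$ has the positive density $q(y)=\E\varphi_\Sigma(y-Y)$. The privacy of $Y$ implies $q(y\pm s)\le e^\eps q(y)$ for all $y$. Moreover,
\[
q(y+ts)=e^{-t^2s^T\Sigma^{-1}s/2}\;\E\big[\varphi_\Sigma(y-Y)\,e^{-ts^T\Sigma^{-1}(y-Y)}\big].
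\]
The expectation is an everywhere finite Laplace transform in $t$, so it is smooth and log-convex. Hence $\psi(t)=\log q(y+ts)+\gamma t^2$ is convex, and
\[
-\eps-\gamma\le\psi(0)-\psi(-1)\le\psi'(0)\le\psi(1)-\psi(0)\le\eps+\gamma .
\]
Thus the derivative of $\log q$ in direction $s$ has absolute value at most $\eps+\gamma$ at every point. The density of $(\eps+\gamma)(Y+G)$ therefore satisfies the inequality in the definition of a block. Averaging this density with its reflection preserves the inequality and makes it even.
\end{proof}

\end{document}
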